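\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=20mm]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\ent}{\mathsf{h}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}

\title{The Exact Antenna Exponent for Detecting Random Activity with Short Pilots, and the Price of Relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The first part of this work determines how many receive antennas activity detection needs when the square of the number $M$ of pilot symbols is proportional to the number $S$ of active users. The active users are drawn uniformly from $N$ users, the channels are Rayleigh fading, and the unknown large scale fading coefficients are uniform on a fixed interval. Suppose that $S\to\infty$, $M^2/S\to\rho>1$ and $N/S$ grows faster than every power of $\ln S$. It is shown that the least number of antennas, over all codebooks and all detectors, is
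\[
S\,(N/S)^{2\ln\frac{\rho}{\rho-1}+o(1)}.
\]

The second part treats the non-negative least squares and the relaxed maximum likelihood estimator, followed by thresholding. For $\rho<2$ and large $N/S$ they fail for every codebook. For $\rho>2$ an explicit codebook lets them succeed with polynomially many antennas. However, if $N$ is at least a large power of $S$, no codebook brings their exponent below $2/(\rho-1)$, which is strictly larger than the optimal one.
\end{abstract}

\section{Introduction}
In activity detection a receiver with $K$ antennas observes
\begin{align}\label{eq:model}
\mb Y=\mb A\sqrt{\diag(\mb x)}\,\mb H+\mb E\in\mathbb C^{M\times K}.
\end{align}
The column $\mb a_n$ of the codebook $\mb A\in\mathbb C^{M\times N}$ holds the $M$ pilot symbols of user $n$. The columns of $\mb H$ are $\mathcal{CN}(0,\mb I)$, the columns of $\mb E$ are $\mathcal{CN}(0,\bs\Sigma)$ with $\bs\Sigma$ positive definite, and all of them are independent of each other and of $\mb x$. The receiver knows $\mb A$ and $\bs\Sigma$. It searches for the support $T$ of the vector $\mb x\in\mathbb R_+^N$ of large scale fading coefficients.

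Throughout this work the activity is random. The set $T$ is uniformly distributed on the subsets of $\{1,\dots,N\}$ of size $S$. Given $T$, the coefficients $x_n$ with $n\in T$ are independent and uniform on $[1,\Lambda]$, where $\Lambda>1$ is fixed.

Set $\cA(\mb z):=\sum_n z_n\mb a_n\mb a_n^H$. Given $\mb x$, the columns of $\mb Y$ have covariance $\mb X:=\cA(\mb x)+\bs\Sigma$, which is estimated by $\mb W:=\frac1K\mb Y\mb Y^H$. The two standard estimators of $\mb x$ are the non-negative least squares
\begin{align}\label{eq:nnls}
\min_{\mb z\ge0}\ \norm{\cA(\mb z)+\bs\Sigma-\mb W}_2
\end{align}
and the relaxed maximum likelihood estimator
\begin{align}\label{eq:ml}
\min_{\mb z\ge0}\ \trace\left((\cA(\mb z)+\bs\Sigma)^{-1}\mb W\right)+\ln\det(\cA(\mb z)+\bs\Sigma).
\end{align}
Both are called relaxed estimators here, since neither imposes sparsity.

A covariance matrix has $M^2$ real parameters, so $M^2\asymp S$ is the natural limit for the pilot length. Pilots this short have to be paid for with antennas. This work asks what the price is, and whether the relaxed estimators pay more than necessary.

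\subsection{Prior Work}
Guarantees with finitely many antennas were proven in \cite{fengler} for random codebooks with $M^2\gtrsim S\ln^2(\e N/S)$. They cover \eqref{eq:nnls} and a combinatorial maximum likelihood estimator. The consistency of \eqref{eq:ml} as $K\to\infty$ was studied in \cite{chen}.

The starting point of this work is the paper of Zarucha, Jung and Caire \cite{source}. It shows that both relaxed estimators are consistent under the signed kernel condition of \cite{skc}, which permits $M^2$ to be about $2S$. The number of antennas given there depends on a robustness constant of the codebook, for which no quantitative lower bound is given. From an upper bound on this constant it is deduced that the guarantee needs a number of antennas that is exponential in $\frac{S}{4M^2}\ln\frac{N}{4S}$. This points to a trade-off. It does not show how many antennas a detector must have, nor that polynomially many are enough.

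Several ideas used below come from support recovery with one measurement vector. Exhaustive subspace search and information-theoretic lower bounds are found in \cite{wainwright,reeves,kowshik}. In particular, \cite{reeves,kowshik} account for the information that is spent on the unknown coefficients. Decaying signal strengths with successive detection are used in \cite{joseph} and, together with projections, in \cite{fletcher}. The detector of Section \ref{sec:ach} follows the latter idea. The relation between non-negative recovery and faces of polytopes is from \cite{donoho}.

\subsection{This Work's Contribution}
The first part finds the exact exponent of the trade-off for random activity. The exponent has the following explanation. With $K$ antennas the covariance is seen at a relative resolution $\e^{-u}$, where $K\approx S\e^{2u}$. If $s$ users are visible at this resolution, their unknown coefficients occupy $s$ of the $M^2$ dimensions. Raising $u$ by $du$ then yields at most $(M^2-s)\,du$ nats about $T$, while each user requires $\ln(N/S)$ nats. It is therefore best to make users visible one after another, and the required resolution is
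\[
u=\ln\frac NS\int_0^S\frac{ds}{M^2-s}=\ln\frac NS\,\ln\frac{M^2}{M^2-S}.
\]
The main step of this work is a proof that no codebook can beat this calculation. A codebook that attains it is constructed as well.

The second part shows that the relaxed estimators cannot exploit this effect. For $N$ at least a large power of $S$, they lose all $S$ dimensions at every resolution, whatever the codebook. It is also shown that, for random activity and large $N/S$, their threshold for the pilot length is $M^2=2S$, and that above it polynomially many antennas suffice.

\subsection{Notation}
Set $[N]:=\{1,\dots,N\}$ and
\[
R:=N/S,\qquad L:=\ln R,\qquad m:=M^2.
\]
The Euclidean and the Frobenius norm are both written $\norm{\cdot}_2$, and the Hermitian $M\times M$ matrices are identified isometrically with $\mathbb R^m$. Entropy, differential entropy and mutual information are denoted by $\Ent$, $\ent$ and $\MI$ and are measured in nats. For a real matrix $\mb B$ with singular values $s_i$ set
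\[
r(\mb B):=\#\{i:s_i>1\},\qquad \varphi(\mb B):=\sum_{i:s_i>1}\ln s_i .
\]
Deleting columns does not increase $\varphi$. A detector is a measurable map $\mb Y\mapsto\hat T\subset[N]$. The positive constants $c,C$ and those hidden in $O(\cdot)$ may depend on the fixed parameters $\Lambda,\rho,\theta,\alpha,p,\epsilon,D$. They never depend on $N,S,M,K,k,\mb A$ or $\bs\Sigma$.

\section{Main Results}
\subsection{The Optimal Number of Receive Antennas}
\begin{Definition}
Fix $p\in(0,1)$ and let $\bs\Sigma=\mb I$. The number $K^*(N,S,M)$ is the smallest $K$ for which some codebook with unit norm columns and some detector achieve $\PP[\hat T=T]\ge p$. It is $\infty$ if there is no such $K$.
\end{Definition}

\begin{Theorem}\label{thm:main}
Let $S\to\infty$, $M^2/S\to\rho\in(0,\infty)$ and $\ln(N/S)/\ln\ln S\to\infty$. Then
\[
\frac{\ln\left(K^*(N,S,M)/S\right)}{\ln(N/S)}\longrightarrow
\begin{cases}2\ln\dfrac{\rho}{\rho-1}&\text{if }\rho>1,\\[2mm] \infty&\text{if }\rho\le1.\end{cases}
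\]
\end{Theorem}

This follows from two non-asymptotic statements. The first one needs no normalization of the codebook and holds at every noise level.

\begin{Theorem}\label{thm:converse}
Let $p,\alpha\in(0,1]$, $\rho>\alpha$ and $0<\theta<2\ln\frac{\rho}{\rho-\alpha}$. There is a constant $C$ with the following property. If $S\ge C$, $R\ge C$, $M^2\le\rho S$ and $K\le SR^\theta$, then for every $\mb A$, every $\bs\Sigma$ and every detector with $\#\hat T\le S$,
\[
\PP\left[\#(\hat T\cap T)\ge\alpha S\right]<p .
\]
\end{Theorem}

\begin{Theorem}\label{thm:ach}
Let $\rho>1$, $\theta>2\ln\frac{\rho}{\rho-1}$ and $\bs\Sigma=\mb I$. There are constants $c,C$ with the following property. If $N\ge S\ge C$, $M^2\ge\rho S$, $k$ is an integer with $C\le k\le S^{1/4}$ and $K\ge k^CSR^\theta$, then there are a codebook with unit norm columns and a detector with
\[
\E\left[\#(\hat T\setminus T)+\#(T\setminus\hat T)\right]\le CS\e^{-ck}.
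\]
Given $\mb W$, the detector solves at most $CS(\e R)^k$ least squares problems of size $O(k)$.
\end{Theorem}

These two theorems are proven in Sections \ref{sec:converse} and \ref{sec:ach}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Outputs with more than $S$ users are wrong and can be replaced by $\emptyset$. The lower bound thus follows from Theorem \ref{thm:converse} with $\alpha=1$ and with $\rho$ replaced by a number slightly above $\max\{\rho,1\}$. For the upper bound apply Theorem \ref{thm:ach} with a number slightly below $\rho$ and with $k=\lceil 2c^{-1}\ln S\rceil$. The error probability is then at most $C/S$, and $k^C=R^{o(1)}$.
\end{proof}

For constant $k$ the detector runs in polynomial time and errs on an arbitrarily small expected fraction of the users. By Theorem \ref{thm:converse}, tolerating a vanishing fraction of errors does not lower the exponent.

\subsection{The Relaxed Estimators}
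\begin{Definition}
The estimator \eqref{eq:nnls} or \eqref{eq:ml} is said to succeed if each of its minimizers $\mb z$ obeys $\{n:z_n>\frac12\}=T$.
\end{Definition}

Since active users have $x_n\ge1$, success is implied by $\norm{\mb z-\mb x}_\infty\le\frac14$ for all minimizers. Guarantees of this type are the subject of \cite{source}.

\begin{Theorem}\label{thm:relconv}
Let $M^2\le\rho S$. The following statements hold for every $\mb A$, every $\bs\Sigma$ and each of the two relaxed estimators.
\begin{enumerate}
\item If $\rho<2$, then for every $K$ the probability of success is at most $\left(4\e R^{\rho/2-1}\right)^S$.
\item Let $\rho>1$, $0<\theta<\frac{2}{\rho-1}$ and $p\in(0,1]$. There is a constant $C$ such that the probability of success is less than $p$ whenever $S\ge C$, $N\ge S^C$ and $K\le SR^\theta$.
\end{enumerate}
\end{Theorem}

The proof is in Section \ref{sec:relconv}. One has $\frac{1}{\rho-1}>\ln\frac{\rho}{\rho-1}$ for all $\rho>1$. Hence, if $\ln N/\ln S\to\infty$, dropping the sparsity constraint costs a positive power of $N$ in antennas, even with the best codebook. The first statement is sharp, and above its threshold the cost remains polynomial.

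\begin{Theorem}\label{thm:relach}
Let $D\ge1$ be an integer, $\rho>D+1$ and $\bs\Sigma=\mb I$. There is a constant $C$ with the following property. For $N\ge S\ge C$ and $M=\lceil\sqrt{\rho S}\rceil$ there is an explicit codebook with unit norm columns such that, if $K\ge S^CR^{4/D}$, then with probability at least $1-1/S$ all minimizers of \eqref{eq:nnls} and all stationary points of \eqref{eq:ml} obey $\norm{\mb z-\mb x}_\infty\le\frac14$.
\end{Theorem}

The proof is in Section \ref{sec:relach}.

\section{Proof of Theorem \ref{thm:converse}: A Lower Bound for All Detectors}\label{sec:converse}
\subsection{Entropy Estimates}
The entropy of a distribution is at most its cross entropy with any other distribution. Comparing with a standard Gaussian shows that a random vector $\mb v\in\mathbb R^s$ obeys
\begin{align}\label{eq:cross}
\ent(\mb v)\le s+\E\norm{\mb v}_2^2 .
\end{align}

\begin{Lemma}\label{lem:ent}
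\begin{enumerate}
\item Every random set $V\subset[N]$ obeys $\Ent(V)\le L\,\E[\#V]+S$.
\item Let the matrix $\mb B$ have $m$ rows and be a function of a discrete random variable $V$. For arbitrary random vectors $\bs\xi,\mb e$,
\[
\ent(\mb B\bs\xi+\mb e\mid V)\le\E\left[\varphi(\mb B)+\norm{\bs\xi}_2^2+\norm{\mb e}_2^2\right]+2m .
\]
\item Let $\mb B\in\mathbb R^{m\times s}$ be fixed and let $\bs\xi,\mb e$ be independent. Let $\mb e''\in\mathbb R^{m-r(\mb B)}$ be the component of $\mb e$ orthogonal to the left singular vectors with singular value above $1$. Then
\[
\ent(\mb B\bs\xi+\mb e)\ge\varphi(\mb B)+\ent(\mb e'')+\ent(\bs\xi)-s-\E\norm{\bs\xi}_2^2 .
\]
\end{enumerate}
\end{Lemma}
\begin{proof}
For the first statement compare with the distribution proportional to $R^{-\#V}$. Its normalizing constant is $(1+1/R)^N\le\e^S$.

For the second compare with the centered Gaussian of covariance $\mb C=\mb I+\mb B\mb B^T$. One has $\frac12\ln\det\mb C\le\varphi(\mb B)+\frac m2\ln2$. Further, $\mb v^T\mb C^{-1}\mb v$ is the minimum of $\norm{\bs\xi}_2^2+\norm{\mb e}_2^2$ over all representations $\mb v=\mb B\bs\xi+\mb e$.

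For the third use singular vector bases, in which $\mb B\bs\xi+\mb e=(\mb B'\bs\xi'+\mb e',\mb B''\bs\xi''+\mb e'')$ with $\mb B'$ square and $\ln\det\mb B'=\varphi(\mb B)$. Condition on $\bs\xi''$, apply the chain rule, and condition the first block on $\mb e$. This gives the lower bound $\ent(\mb e'')+\varphi(\mb B)+\ent(\bs\xi'\mid\bs\xi'')$. Finally $\ent(\bs\xi'\mid\bs\xi'')=\ent(\bs\xi)-\ent(\bs\xi'')$, and \eqref{eq:cross} bounds the last term.
\end{proof}

\subsection{Reduction to Additive Noise}
An arbitrary codebook is normalized by revealing a few active users and whitening with their covariance. The symmetry argument is the one used for leverage scores in \cite{cohen}.

\begin{Lemma}\label{lem:white}
Let $M^2\le\rho S$ and $\epsilon\in(0,\frac13)$, and let $\cE$ be an event determined by $(T,\mb x,\mb Y)$ with $\PP[\cE]\ge p$. If $S$ and $R$ are large enough, then there are a set $T^*$ with $\#T^*\le\epsilon S$, values $x_n\in[1,\Lambda]$ for $n\in T^*$, and a pool of at least $N/2$ other users such that the following holds.
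\begin{enumerate}
\item Let $\PP_0$ be the law of \eqref{eq:model} when $T=T^*\cup T'$, where $T'$ is a uniform subset of the pool of size $S':=S-\#T^*$ with independent uniform coefficients. Then $\PP_0[\cE]\ge p/2$.
\item With $\bs\Theta:=(\bs\Sigma+\sum_{n\in T^*}x_n\mb a_n\mb a_n^H)^{-1/2}$, all users in the pool obey $\norm{\bs\Theta\mb a_n}_2^2\le\beta:=C_1/\sqrt S$, where $C_1\ge1$ is a constant.
\end{enumerate}
\end{Lemma}
\begin{proof}
Let $T_0$ be a uniform subset of $T$ of size $s_0=\lceil\epsilon S/2\rceil$. Set $\mb X_0:=\bs\Sigma+\sum_{n\in T_0}\mb a_n\mb a_n^H$ and $q_n:=\mb a_n^H\mb X_0^{-1}\mb a_n$. Draw $n$ uniformly from $[N]\setminus T_0$. The $s_0+1$ numbers $\mb a_j^H(\mb X_0+\mb a_n\mb a_n^H)^{-1}\mb a_j$ with $j\in T_0\cup\{n\}$ sum to at most $M$, and the one with $j=n$ equals $q_n/(1+q_n)$. By symmetry its mean is at most $M/(s_0+1)$. For large $S$ one has $\beta\le1$ and thus
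\[
\PP[q_n>\beta]\le\frac{2M}{\beta(s_0+1)}\le\frac{4\sqrt\rho}{\epsilon C_1}=:\zeta .
\]
The set $\mathcal O:=\{n\notin T_0:q_n>\beta\}$ therefore obeys $\E[\#\mathcal O]\le\zeta N$ and $\E[\#(\mathcal O\cap T)]\le\zeta S$. For large $C_1$, Markov's inequality gives $\#\mathcal O\le N/4$ and $\#(\mathcal O\cap T)\le\epsilon S/4$ with probability at least $1-p/2$.

Set $T^*:=T_0\cup(\mathcal O\cap T)$. Some realization of $T_0$, $T^*$ and $(x_n)_{n\in T^*}$ satisfies both bounds and gives $\cE$ a conditional probability of at least $p/2$. The conditional law is $\PP_0$ with the pool $[N]\setminus(T_0\cup\mathcal O)$. The second statement follows from $\bs\Theta^{-2}\succeq\mb X_0$.
\end{proof}

Replace $\mb Y,\mb A,\bs\Sigma$ by $\bs\Theta\mb Y,\bs\Theta\mb A,\bs\Theta\bs\Sigma\bs\Theta$. Let $\mb B\in\mathbb R^{m\times S'}$ have the columns $\mb b_n:=\mb a_n\mb a_n^H/\beta$ for $n\in T'$, and write $\mb x$ for $(x_n)_{n\in T'}$. Then
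\[
\mb X=\mb I+\beta\mb B\mb x\succeq\mb I\qquad\text{and}\qquad\norm{\mb b_n}_2\le1 .
\]
As in change of measure proofs of strong converses \cite{tyagi}, all expectations and entropies are from now on taken under $\PP_1:=\PP_0[\,\cdot\mid\cE]$, unless they carry the index $0$. From $\PP_1\le\frac2p\PP_0$ one gets
\begin{align}\label{eq:prior}
\Ent(T')\ge S'L-O(S)\qquad\text{and}\qquad\ent(\mb x\mid T')\ge-O(S).
\end{align}
Let $\mb g\in\mathbb R^m$ be an independent standard Gaussian vector. The observation at resolution $\e^{-u}$ is
\[
\mb y_u:=\e^u\mb B\mb x+\mb g .
\]

\begin{Lemma}\label{lem:gauss}
If $\e^{2U}\ge\beta^2K$, then $\MI(T';\mb Y)\le\MI(T';\mb y_U)+O(S)$.
\end{Lemma}
\begin{proof}
Let $\mb Z$ be the point of the convex set $\{\mb Z\succeq\mb I\}$ that is nearest to $\mb I+\beta\e^{-U}\mb y_U$. Then $\norm{\mb Z-\mb X}_2\le\beta\e^{-U}\norm{\mb g}_2$. Let $f_{\mb Z}$ be the density of $K$ independent $\mathcal{CN}(0,\mb Z)$ columns. The divergence of $f_{\mb X}$ from $f_{\mb Z}$ is at most the symmetrized divergence, which is
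\[
K\trace\left(\mb Z^{-1}(\mb X-\mb Z)\mb X^{-1}(\mb X-\mb Z)\right)\le K\norm{\mb X-\mb Z}_2^2\le\norm{\mb g}_2^2 .
\]
Let $f$ be the conditional density of $\mb Y$ given $(T',\mb x)$ under $\PP_1$. Since $\mb Z$ is a function of $\mb y_U$,
\[
\MI(T';\mb Y)-\MI(T';\mb y_U)\le\MI(T',\mb x;\mb Y\mid\mb y_U)\le\E\ln\frac{f(\mb Y)}{f_{\mb X}(\mb Y)}+\E\ln\frac{f_{\mb X}(\mb Y)}{f_{\mb Z}(\mb Y)} .
\]
By the chain rule the first term is at most the divergence of $\PP_1$ from $\PP_0$, which is at most $\ln(2/p)$. Under $\PP_0$ the negative part of $\ln(f_{\mb X}/f_{\mb Z})$ has mean at most $1$, so its positive part has mean at most $m+1$. Hence the second term is at most $\frac2p(m+1)$.
\end{proof}

\subsection{Information per Resolution}
Define $F(u):=\ent(\mb y_u)-\E\,\varphi(\e^u\mb B)$ and $\bar r(u):=\E\,r(\e^u\mb B)$. The function $\bar r$ plays the role of the number of visible users. The last statement of the next lemma is the central one. It says that only visible users contribute information.

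\begin{Lemma}\label{lem:scale}
For all $u,\Delta\ge0$ the following holds.
\begin{enumerate}
\item $\MI(T';\mb y_u)\le F(u)+O(S)$.
\item $F(0)\le O(S)$.
\item $F(u+\Delta)\le F(u)+\Delta(m-\bar r(u))$.
\item $F(u)\le L(\bar r(u)+\epsilon S+1)+O(S)$.
\end{enumerate}
\end{Lemma}
\begin{proof}
1. Apply the third statement of Lemma \ref{lem:ent} conditionally on $T'$. Standard Gaussian vectors have non-negative entropy, so \eqref{eq:prior} gives $\ent(\mb y_u\mid T')\ge\E\,\varphi(\e^u\mb B)-O(S)$.

2. Under $\PP_0$ the vector $\mb B\mb x$ is a sum of $S'$ vectors of norm at most $\Lambda$. They are sampled without replacement, so two different centered summands have non-positive expected inner product. Thus $\E_0\norm{\mb B\mb x-\E_0\mb B\mb x}_2^2\le\Lambda^2S$. Passing to $\PP_1$ costs a factor $2/p$. Now use \eqref{eq:cross} and $\varphi\ge0$.

3. The function $\ent(\mb y_u)-mu=\ent(\mb B\mb x+\e^{-u}\mb g)$ is non-increasing, because adding independent noise does not decrease entropy. Further, $\varphi(\e^{u+\Delta}\mb B)\ge\varphi(\e^u\mb B)+\Delta\,r(\e^u\mb B)$.

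4. Let $r=r(\e^u\mb B)$, and let the columns of $\mb V$ be the $r$ leading right singular vectors of $\mb B$. The polytope
\[
\Big\{\mb x'\in[0,\Lambda/\epsilon]^{T'}:\ \mb V^T\mb x'=\mb V^T\mb x,\ \ \sum_n x'_n=\sum_n x_n\Big\}
\]
contains $\mb x$. Let $\mb x'$ be its lexicographically smallest point, which is a vertex. At most $r+1$ entries of a vertex lie strictly between the bounds. Because of the sum constraint, at most $\epsilon S$ entries equal the upper bound. The support $T^\circ$ of $\mb x'$ therefore has at most $r+1+\epsilon S$ elements, and $\norm{\mb x'}_2^2\le\Lambda^2S/\epsilon$.

Since $\mb V^T(\mb x-\mb x')=0$, one has $\norm{\e^u\mb B(\mb x-\mb x')}_2\le\norm{\mb x-\mb x'}_2$. Hence $\mb y_u=\e^u\mb B\mb x'+\mb e$ with $\E\norm{\mb e}_2^2=O(S)$, and the first summand uses only the columns in $T^\circ$. These columns are a function of $T^\circ$. Lemma \ref{lem:ent} gives
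\[
\ent(\mb y_u)\le\Ent(T^\circ)+\ent(\mb y_u\mid T^\circ)\le L(\bar r(u)+1+\epsilon S)+\E\,\varphi(\e^u\mb B)+O(S).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
The assumption on $\theta$ means that $\rho(1-\e^{-\theta/2})<\alpha$. Choose $\epsilon>0$ with $\rho(1-\e^{-\theta/2})<\alpha-3\epsilon$. Suppose that $\cE:=\{\#(\hat T\cap T)\ge\alpha S\}$ has probability at least $p$, and apply Lemma \ref{lem:white}.

Under $\PP_1$ one has $\#(T'\setminus\hat T)\le S'-(\alpha-\epsilon)S$, and given $\mb Y$ there are at most $2^S$ possibilities for $T'\cap\hat T$. The first statement of Lemma \ref{lem:ent} and \eqref{eq:prior} yield
\begin{align}\label{eq:fano}
\MI(T';\mb Y)\ge(\alpha-\epsilon)SL-O(S).
\end{align}

Set $G(u):=F(u)-(\epsilon S+1)L-CS$, with $C$ so large that $G(0)\le0$ and $G(u)\le L\bar r(u)$ for all $u\ge0$. The third statement of Lemma \ref{lem:scale} then gives
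\[
mL-G(u+\Delta)\ge\left(1-\frac\Delta L\right)\left(mL-G(u)\right).
\]
Let $U:=\theta L/2+\ln C_1$, so that $\e^{2U}\ge\beta^2K$. Iterating with $\Delta=U/j$ and letting $j\to\infty$ shows $G(U)\le mL(1-\e^{-U/L})$. Combine this with \eqref{eq:fano}, Lemma \ref{lem:gauss} and the first statement of Lemma \ref{lem:scale}, and divide by $SL$. The result is
\[
\alpha-2\epsilon\le\rho(1-\e^{-\theta/2})+O(1/L+1/S).
\]
This is false for large $S$ and $R$.
\end{proof}

\section{Proof of Theorem \ref{thm:ach}: A Codebook with the Optimal Exponent}\label{sec:ach}
\subsection{Splitting the Covariance Matrix into Slots}
The next lemma removes the rank one constraint at almost no loss of dimensions.

\begin{Lemma}\label{lem:slots}
Let $d\le M$ be even. There are $Q$ real linear maps $\mathcal S_1,\dots,\mathcal S_Q$ from the Hermitian matrices to $\mathbb R^d$, called slots, with
\[
(M-d)^2\le Qd\le M^2,\qquad\mathcal S_s(\mb I)=0,\qquad\norm{\mathcal S_s(\mb Z)}_2\le\norm{\mb Z}_2 .
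\]
For every slot $s$ and every $\mb b\in\mathbb R^d$ with $\norm{\mb b}_2\le\frac12$ there is a unit vector $\mb a$ with $\mathcal S_s(\mb a\mb a^H)=\mb b$ and $\mathcal S_{s'}(\mb a\mb a^H)=0$ for all $s'\ne s$. Each slot reads $d/2$ matrix entries whose indices lie in a set of $d/2+1$ coordinates, and this set supports $\mb a$. Each coordinate belongs to at most $M$ slots.
\end{Lemma}
\begin{proof}
Set $w:=d/2$ and form $n_0=\lfloor M/w\rfloor$ disjoint ordered groups of $w$ coordinates. A slot is a pair of a group $\mathcal G$ and a coordinate $i$ from an earlier group. It reads $(Z_{j,i})_{j\in\mathcal G}\in\mathbb C^w=\mathbb R^d$. Then $Qd=w^2n_0(n_0-1)$, which lies in the stated range.

Choose $t>0$ with $t^2+\norm{\mb b}_2^2/t^2=1$. Let $\mb a$ equal $t$ at $i$, equal $\mb b/t$ on $\mathcal G$, and vanish elsewhere. Every slot reads entries whose two indices lie in different groups. Up to symmetry, the only such entries of $\mb a\mb a^H$ that can be non-zero are those of the slot $(\mathcal G,i)$, and they form $\mb b$.
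\end{proof}

A codebook is thus specified by giving each user a slot and a vector $\mb b_n$. For $\bs\Sigma=\mb I$, the vector $\mathcal S_s(\mb X)$ is the sum of $x_n\mb b_n$ over the users in slot $s$. The number of active users in a fixed set is called its load. Loads are hypergeometric and obey the Chernoff bounds \cite{hoeffding}.

\subsection{Detection by Layers}
\begin{proof}[Proof of Theorem \ref{thm:ach}]
\emph{Codebook.} Surplus pilot symbols can be set to zero, so let $M=\lceil\sqrt{\rho S}\rceil$. Choose $\rho'\in(1,\rho)$ and an integer $J$ such that
\[
\rho'J\ge J+2\qquad\text{and}\qquad\sum_{j=1}^J\frac1{\rho'J-j-1}\le\frac\theta2 .
\]
This is possible since the sum tends to $\ln\frac{\rho'}{\rho'-1}$ as $J\to\infty$. Let $d$ be the smallest even integer with $d\ge\rho'Jk$. Divide each slot into $J$ layers and spread the users as evenly as possible over the $QJ$ layers. Since $d=O(S^{1/4})$, the mean load of a layer is at most
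\[
\frac{Sd}{J(M-d)^2}+1\le(1-c)k
\]
for large $S$ and $k$. In particular, a layer has at most $kR$ users. Set $\eta_1:=1$ and, for $j\in[J]$,
\[
d_j:=d-(j+1)k,\qquad t_j:=\frac{(\e^3R)^{-k/d_j}}{\sqrt{\e d}},\qquad\eta_{j+1}:=\frac{t_j\eta_j}{4\Lambda Jk},\qquad\delta_j:=\Lambda Jk\,\eta_{j+1}.
\]
From $\sum_jk/d_j\le\theta/2$ one gets
\begin{align}\label{eq:eta}
\eta_{J+1}\ge k^{-O(1)}R^{-\theta/2}.
\end{align}
A user $n$ in a $j$-th layer receives $\mb b_n:=\frac12\eta_j\mb v_n$, where the $\mb v_n$ are independent and uniform on the unit sphere of $\mathbb R^d$.

\emph{Detector.} Each slot $s$ is treated separately using $\mb y:=\mathcal S_s(\mb W)$. For $j=1,\dots,J$, call a subset $V$ of layer $j$ admissible if $\#V\le k$ and $\mb y$ is within distance $\delta_j$ of the span of $\{\mb v_n:n\in\hat T_1\cup\dots\cup\hat T_{j-1}\cup V\}$. Let $\hat T_j$ be an admissible set of least size, or $\emptyset$ if there is none. The number of sets $V$ to be tested in one layer is at most $R^k(1+1/R)^{kR}\le(\e R)^k$.

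\emph{Correctness.} Fix a slot and let $T_j$ be the active set of its $j$-th layer. Consider three conditions.
\begin{enumerate}
\item[(a)] $\#T_j\le k$ for all $j$.
\item[(b)] $\norm{\mathcal S_s(\mb W-\mb X)}_2\le\eta_{J+1}/2$.
\item[(c)] For all $j$, all $n\in T_j$ and all subsets $V$ of layer $j$ with $\#V\le k$, the distance of $\mb v_n$ from the span of $\{\mb v_{n'}:n'\in(T_1\cup\dots\cup T_j\cup V)\setminus\{n\}\}$ exceeds $t_j$.
\end{enumerate}
Assume that they hold and that the layers before $j$ were detected correctly. By (a) and (b), the later layers and the sampling error contribute a vector of norm at most $\delta_j$ to $\mb y$. Hence $T_j$ is admissible. If an admissible $V$ missed some $n\in T_j$, then $x_n\mb b_n$ would be within $2\delta_j$ of the span in (c). Then $\mb v_n$ would be within $4\delta_j/\eta_j=t_j$ of that span, contrary to (c). So all admissible sets contain $T_j$, and $\hat T_j=T_j$.

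\emph{Probabilities.} Condition (a) fails with probability at most $J\e^{-ck}$. Given (a), the span in (c) has codimension at least $d_j$ and is independent of $\mb v_n$. The projection of a uniform unit vector of $\mathbb R^d$ onto a fixed $d_j$-dimensional subspace has norm at most $t$ with probability at most $(\e t^2d/d_j)^{d_j/2}$ \cite[Lemma 2.2]{dasgupta}. For $t=t_j$ this is at most $(\e^3R)^{-k}$. By the union bound, (c) fails with probability at most $Jk\e^{-2k}$.

The slots containing a coordinate $i$ have a total mean load of at most $MJk$. So $X_{i,i}=O(Mk)$, except with probability $\e^{-k}$. Given $\mb x$, the entry $W_{j,i}-X_{j,i}$ is an average of $K$ independent centered variables with sub-exponential norm $O(\sqrt{X_{i,i}X_{j,j}})$. For $K\ge k$, Bernstein's inequality \cite[Theorem 2.8.1]{vershynin} bounds it by $O(\sqrt{X_{i,i}X_{j,j}k/K})$, except with probability $4\e^{-k}$. Thus $\norm{\mathcal S_s(\mb W-\mb X)}_2=O(k^2\sqrt{S/K})$, except with probability $O(k\e^{-k})$. By \eqref{eq:eta}, this implies (b) when $K\ge k^CSR^\theta$.

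A slot therefore fails with probability at most $C\e^{-ck}$. In that case its number of errors is at most its load plus $Jk$, and this quantity has second moment $O(k^2)$. The Cauchy--Schwarz inequality and $Qk=O(S)$ bound the expected total number of errors by $CS\e^{-ck}$, with new constants. Some realization of the $\mb v_n$ is at least as good as the average.
\end{proof}

\section{Proof of Theorem \ref{thm:relconv}: Lower Bounds for the Relaxed Estimators}\label{sec:relconv}
\subsection{Counting Faces}
\begin{proof}[Proof of the first statement of Theorem \ref{thm:relconv}]
Call $T$ bad if some real vector $\mb v$ with $\cA(\mb v)=0$ is non-negative outside $T$ and has a negative entry. Both problems have minimizers, and both objectives depend only on $\cA(\mb z)$. If $T$ is bad, any minimizer can be moved along $\mb v$ until an entry in $T$ vanishes. So the estimator does not succeed.

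Let $\mathcal P$ be the convex hull of the points $\mb P_n:=\mb a_n\mb a_n^H/\norm{\mb a_n}_2^2$ with $\mb a_n\ne0$. These have trace one, so the dimension $d$ of $\mathcal P$ is at most $M^2-1$. Suppose that $T$ is not bad. Then $\mb a_n\ne0$ on $T$, and the barycenter of $(\mb P_n)_{n\in T}$ has only one representation as a convex combination of the $\mb P_n$. The smallest face containing this barycenter therefore contains $\mb P_n$ exactly for $n\in T$. Different sets that are not bad thus give different faces.

By the upper bound theorem \cite{mcmullen}, $\mathcal P$ has at most as many faces as the cyclic polytope with the same dimension and number of vertices. That polytope is simplicial and has at most $2\binom N{\lfloor d/2\rfloor}$ facets. The number of sets that are not bad is hence at most
\[
2^{d+1}\binom N{\lfloor d/2\rfloor}\le4^S\left(\frac{2\e R}{\rho}\right)^{\rho S/2}\le(4\e)^SR^{\rho S/2}.
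\]
Dividing by $\binom NS\ge R^S$ gives the claim.
\end{proof}

\subsection{Stationary Points}
Let $\mathcal H:=\{\cA(\mb z)+\bs\Sigma:\mb z\ge0\}$. As a function of $\mb Z=\cA(\mb z)+\bs\Sigma$, the objective of \eqref{eq:ml} has the gradient $\mb Z^{-1}(\mb Z-\mb W)\mb Z^{-1}$. A point is stationary if this gradient has a non-negative inner product with $\mb Z'-\mb Z$ for all $\mb Z'\in\mathcal H$.

\begin{Lemma}\label{lem:stat}
Let $\mb N:=\mb X^{-1/2}(\mb W-\mb X)\mb X^{-1/2}$ obey $\norm{\mb N}_2\le\frac15$. Then every stationary point of \eqref{eq:ml} obeys $\norm{\mb X^{-1/2}(\mb Z-\mb X)\mb X^{-1/2}}_2\le2\norm{\mb N}_2$.
\end{Lemma}
\begin{proof}
Set $\mb V:=\mb X^{-1/2}\mb Z\mb X^{-1/2}$ and $\mb F:=\mb I-\mb V^{-1}$. Stationarity with $\mb Z'=\mb X$ reads
\[
0\ge\trace\left(\mb V^{-1}(\mb V-\mb I-\mb N)\mb V^{-1}(\mb V-\mb I)\right)=\norm{\mb F}_2^2-\trace\left(\mb N(\mb F-\mb F^2)\right).
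\]
Hence $\norm{\mb F}_2\le\norm{\mb N}_2(1+\norm{\mb F}_2)$, which gives $\norm{\mb F}_2\le\frac54\norm{\mb N}_2\le\frac14$. It follows that $\mb V\preceq\frac43\mb I$, and $\mb V-\mb I=\mb V\mb F$ yields the claim.
\end{proof}

\subsection{Making All Users Visible}
Projections onto a cone have a property that general detectors lack: a correct detection stays correct when the active users are made stronger and the perturbation is kept. The proof uses this to strengthen the users until almost all of them are visible at resolution $1$, in such a way that this resolution still reveals almost nothing about $T$.

It relies on the paving theorem \cite[Theorem 6.1]{mss}. For every $\eta>0$ there is a $J$ such that the index set of any symmetric matrix with zero diagonal and operator norm at most $1$ can be split into $J$ parts whose principal submatrices have operator norm at most $\eta$.

\begin{proof}[Proof of the second statement of Theorem \ref{thm:relconv}]
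Choose $\epsilon\in(0,\frac13)$ with $(\rho-1+5\epsilon)\theta/2<1-2\epsilon$. Suppose that the probability of success is at least $p$. Thresholding a minimizer defines a detector. By Theorem \ref{thm:converse} and $N\ge S^C$, one may thus assume $K\ge S^6$. Set $\sigma:=K^{-1/2}$ and $U:=\ln(1/\sigma)$, so that $U\le\theta L/2+\ln S$.

The matrix $\mb N$ of Lemma \ref{lem:stat} has mean squared norm $M^2\sigma^2$. Hence the event $\cE$ that the estimator succeeds and $\norm{\mb N}_2\le S\sigma$ has probability at least $p/2$. Apply Lemma \ref{lem:white} to it, and adopt the coordinates and the law $\PP_1$ of Section \ref{sec:converse}. The change of coordinates preserves $\norm{\mb N}_2$ and the minimizers of \eqref{eq:ml}. After it, $\mb X\succeq\mb I$ and $\norm{\mb X-\mb I}_2=O(\sqrt S)$.

Under $\PP_1$ the set $T'$ is a function of $\mb Y$. Thus \eqref{eq:prior} and Lemmas \ref{lem:gauss} and \ref{lem:scale} give $S'L\le L(\bar r(U)+\epsilon S+1)+O(S)$, and so
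\begin{align}\label{eq:rank}
\bar r(U)\ge(1-3\epsilon)S .
\end{align}

\emph{Step 1: both estimators are projections.} For \eqref{eq:nnls}, let $\Pi$ be the nearest point map onto $\mathcal H$ in the Frobenius norm of the original coordinates, and set $\bs\Omega:=\mb W$. For \eqref{eq:ml}, let $\Pi$ be the nearest point map in the Frobenius norm of the new coordinates. Select a minimizing $\mb Z$ measurably and set $\bs\Omega:=\mb Z-\mb Z^{-1}(\mb Z-\mb W)\mb Z^{-1}$. Stationarity says that $\Pi(\bs\Omega)=\mb Z$. In both cases every $\mb z\ge0$ with $\cA(\mb z)+\bs\Sigma=\Pi(\bs\Omega)$ is a minimizer. Moreover, on $\cE$ Lemma \ref{lem:stat} gives
\begin{align}\label{eq:ball}
\norm{\bs\Omega-\mb X}_2\le S^2\sigma\le1 .
\end{align}

For $\mb X=\mb I$, the matrix $K\mb W$ has a density proportional to $\det(\cdot)^{K-M}\e^{-\trace(\cdot)}$, with normalizing constant $\pi^{M(M-1)/2}\prod_{i=1}^M(K-i)!$ \cite{goodman}. Since $t^{K-M}\e^{-t}\le(K-M)!$, this density is at most $(K-M)^{-M(M-1)/2}$. So the density of $\mb W$ is at most $\e^{O(S)}\sigma^{-m-M}$. The same bound holds for $\mb X\succeq\mb I$, because congruence with $\mb X^{1/2}$ does not shrink volumes.

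For \eqref{eq:ml} one has $\mb W=\mb Z-\mb Z(\mb Z-\bs\Omega)\mb Z$ with $\mb Z=\Pi(\bs\Omega)$. On the ball \eqref{eq:ball} this is an $O(S)$-Lipschitz function of $\bs\Omega$, so it enlarges volumes by at most $\e^{O(S\ln S)}$. For both estimators the law of $\bs\Omega$ under $\PP_0$, given $(T',\mb x)$ and restricted to $\cE$, thus has a density of at most $\e^{O(S\ln S)}\sigma^{-m-M}$. It follows that
\begin{align}\label{eq:omega}
\ent(\bs\Omega\mid T',\mb x)\ge-(m+M)U-O(S\ln S).
\end{align}

\emph{Step 2: stronger users are still detected.} For a Hermitian matrix $\mb y$, let $\Psi(\mb y)$ be the set of indices of the entries above $\frac12$ in the lexicographically smallest $\mb z\ge0$ with $\cA(\mb z)+\bs\Sigma=\Pi(\mb y)$. On $\cE$ one has
\begin{align}\label{eq:mono}
\Psi(\bs\Omega+\mb B\mb w)=T\qquad\text{for all }\mb w\ge0 .
\end{align}
Indeed, the vector $\mb z$ belonging to $\bs\Omega$ is a minimizer, so it exceeds $\frac12$ exactly on $T$. By complementary slackness, $\bs\Omega-\Pi(\bs\Omega)$ is orthogonal to the columns of $\mb B$ in the inner product that defines $\Pi$. Hence $\Pi(\bs\Omega+\mb B\mb w)=\Pi(\bs\Omega)+\mb B\mb w$, and this matrix is represented by $\mb z+\mb w/\beta$. A non-negative vector is the lexicographically smallest representative if and only if no real kernel vector of $\cA$ is both lexicographically negative and non-negative outside its support. This depends only on the support, which has not changed. So \eqref{eq:mono} holds.

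\emph{Step 3: choice of the strengths.} All objects in this step are functions of $T'$. Obtain $\mb G$ from $\mb B^T\mb B$ by raising all eigenvalues below $\sigma^2$ to $\sigma^2$. The function
\[
\mb t\mapsto\ln\det\left(\diag(\e^{t_n})+\mb G\right)-\epsilon\sum_nt_n
\]
is at least $\sum_n(\ln(\e^{t_n}+\sigma^2)-\epsilon t_n)$, so it attains its minimum. At a minimizer set $\gamma_n:=\e^{-t_n/2}$ and $\bs\Gamma:=\diag(\gamma_n)$. The vanishing of the gradient says that all diagonal entries of
\[
\mb P:=(\mb I+\bs\Gamma\mb G\bs\Gamma)^{-1}
\]
equal $\epsilon$. From $G_{n,n}\le2$ and $\mb G\succeq\sigma^2\mb I$ one gets $(1+2\gamma_n^2)^{-1}\le\epsilon\le(1+\sigma^2\gamma_n^2)^{-1}$. Hence $0\le\ln\gamma_n\le O(L)$.

Since $\trace(\mb P)\le\epsilon S$, at most $2\epsilon S$ eigenvalues of $\bs\Gamma\mb G\bs\Gamma$ are at most $1$. The rank of $\mb G-\mb B^T\mb B$ is at most $S'-r(\e^U\mb B)$. Therefore $r(\mb B\bs\Gamma)\ge r(\e^U\mb B)-2\epsilon S$, and \eqref{eq:rank} gives
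\begin{align}\label{eq:rank2}
\E\,r(\mb B\bs\Gamma)\ge(1-5\epsilon)S .
\end{align}
The paving theorem, applied to $\mb P-\epsilon\mb I$, splits $T'$ into a constant number of parts $T^1,\dots,T^J$ whose principal submatrices obey $\mb P_{jj}\succeq\frac\epsilon2\mb I$.

Now let $\bs\xi$ be an independent uniform vector in $[0,1]^{S'}$, and set
\[
\mb y:=\bs\Omega+\mb B\bs\Gamma\bs\xi,\qquad\psi:=\E\,\varphi(\mb B\bs\Gamma).
\]
By \eqref{eq:mono}, $T'$ is a function of $\mb y$. Thus $\Ent(T')=\ent(\mb y)-\ent(\mb y\mid T')$.

\emph{Step 4: a lower bound on $\ent(\mb y\mid T')$.} Apply the third statement of Lemma \ref{lem:ent} conditionally on $(T',\mb x)$, with the matrix $\mb B\bs\Gamma$ and $\mb e=\bs\Omega$. By \eqref{eq:ball}, the component of $\bs\Omega$ along the $r(\mb B\bs\Gamma)$ leading directions has conditional entropy at most $r(\mb B\bs\Gamma)\ln(2S^2\sigma)$. Subtracting this from \eqref{eq:omega} bounds the entropy of the remaining component from below. With \eqref{eq:rank2} one obtains
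\begin{align}\label{eq:low}
\ent(\mb y\mid T')\ge\psi-\left(m+M-(1-5\epsilon)S\right)U-O(S\ln S).
\end{align}

\emph{Step 5: an upper bound on $\ent(\mb y)$.} Set $\tilde{\mb y}:=\mb y+\mb g$. Let $V_j$ consist of the set $T^j$ and its numbers $\gamma_n$, rounded up to powers of two. The tuple $V=(V_1,\dots,V_J)$ carries the same information as $T'$. Write $V_{-j}$ for $V$ without $V_j$.

Let $\mb P_j$ consist of the columns of $\mb P$ in $T^j$, let $\bs\xi_j$ be the restriction of $\bs\xi$ to $T^j$, and set $\mb v:=\mb P_j\mb P_{jj}^{-1}\bs\xi_j$. Then $\bs\xi-\mb v$ vanishes on $T^j$, and
\[
\norm{\mb v}_2^2+\norm{\mb B\bs\Gamma\mb v}_2^2\le\mb v^T\mb P^{-1}\mb v=\bs\xi_j^T\mb P_{jj}^{-1}\bs\xi_j\le2S/\epsilon .
\]
Hence $\tilde{\mb y}-\mb I=\mb B\bs\Gamma(\bs\xi-\mb v)+\mb e$ with $\E\norm{\mb e}_2^2=O(S)$. Up to the rounding, the columns used by the first summand are a function of $V_{-j}$. The rounding raises $\varphi$ by at most $S\ln2$ and does not increase the coefficients. The second statement of Lemma \ref{lem:ent} gives $\ent(\tilde{\mb y}\mid V_{-j})\le\psi+O(S)$. Its third statement, applied conditionally on $(V,\bs\Omega)$, gives $\ent(\tilde{\mb y}\mid V)\ge\psi-O(S)$. So $\MI(V_j;\tilde{\mb y}\mid V_{-j})=O(S)$, and the chain rule yields
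\[
\Ent(V\mid\tilde{\mb y})\ge\sum_{j=1}^J\Ent(V_j\mid V_{-j},\tilde{\mb y})\ge\sum_{j=1}^J\left(\Ent(V)-\Ent(V_{-j})\right)-O(S).
\]
Each rounded $\gamma_n$ takes $O(L)$ values, so $\Ent(V_{-j})\le L(S'-\E[\#T^j])+O(S\ln L)$. Further, $\Ent(V)=S'L+O(S)$. The right hand side is therefore at least $S'L-O(S\ln L)$, which means $\MI(V;\tilde{\mb y})=O(S\ln L)$. Consequently,
\begin{align}\label{eq:up}
\ent(\mb y)\le\ent(\tilde{\mb y})\le\MI(V;\tilde{\mb y})+\ent(\tilde{\mb y}\mid V_{-1})\le\psi+O(S\ln L).
\end{align}

Subtract \eqref{eq:low} from \eqref{eq:up}, use \eqref{eq:prior} and divide by $SL$. This gives
\[
1-\epsilon\le(\rho-1+5\epsilon)\frac\theta2+O\left(\frac{\ln S+\ln L}{L}+\frac1{\sqrt S}\right).
\]
For $S\ge C$ and $N\ge S^C$ with $C$ large, this contradicts the choice of $\epsilon$.
\end{proof}

\section{Proof of Theorem \ref{thm:relach}: A Codebook for the Relaxed Estimators}\label{sec:relach}
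The construction certifies supports by sums of squares, as is done for cyclic polytopes and for neighborly embeddings \cite{kalai}.

\begin{proof}[Proof of Theorem \ref{thm:relach}]
\emph{Codebook.} Let $k:=\lceil C_2\ln S\rceil$ with a large constant $C_2$, and let $d$ be the smallest even integer with $d\ge(D+1)k+2$. Spread the users as evenly as possible over the slots of Lemma \ref{lem:slots}. Since $\rho>D+1$, the mean load of a slot is at most $(1-c)k$, where $c$ does not depend on $C_2$. The number $\nu$ of users in a slot obeys $2\le\nu\le kR$.

Number the users of a slot $n=0,\dots,\nu-1$ and set $q:=\lceil\nu^{1/D}\rceil$. Let $t_n:=n/\nu$, and let $\mb u_n\in[0,1]^{D-1}$ consist of the $D-1$ lowest base $q$ digits of $n$, divided by $q$. Two users either differ in one of these digits, or their numbers differ by at least $q^{D-1}$. So the points $(t_n,\mb u_n)$ have mutual distance at least $1/q$. Let $\mb b_n$ list the values at $(t_n,\mb u_n)$ of the $(D+1)k+2$ polynomials
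\begin{align}\label{eq:features}
t^i\ \ (0\le i\le2k),\qquad u_lt^i\ \ (0\le i<k,\ 1\le l<D),\qquad\norm{\mb u}_2^2/D,
\end{align}
padded with a zero if necessary and divided by $2\sqrt d$.

\emph{Typical supports.} Condition on the load of a slot being some number at most $k$, and on one of its active users $n$. The mean of $|t_n-t_{n'}|^{-1/2}$ over the other users $n'$ of the slot is at most $8$. By Maclaurin's inequality, the product of these numbers over the other active users has mean at most $8^k$. Markov's inequality gives
\begin{align}\label{eq:sep}
\prod_{n'\ne n\text{ active in the slot}}|t_n-t_{n'}|\ge\e^{-8k},
\end{align}
except with probability $\e^{-k}$. For large $C_2$, with probability at least $1-\frac1{2S}$ all loads are at most $k$ and \eqref{eq:sep} holds for all active users. Assume this from now on.

\emph{Robustness.} Fix a slot with active set $V$. By \eqref{eq:sep}, the Lagrange polynomials $\ell_n$ of the nodes $(t_n)_{n\in V}$ have coefficients of size at most $\e^{O(k)}=S^{O(1)}$. Set
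\[
\mb f(t):=\sum_{n\in V}\ell_n(t)\mb u_n,\qquad P(t,\mb u):=\norm{\mb u-\mb f(t)}_2^2+\prod_{n\in V}(t-t_n)^2 .
\]
The polynomial $P$ lies in the span of \eqref{eq:features}, has coefficients of size at most $S^{O(1)}$ and vanishes at the active users. If $V$ is empty, then $P\ge1$. Otherwise let $(t,\mb u)$ belong to an inactive user, and let $t_n$ be the active node nearest to $t$. Then $|t-t_{n'}|\ge\frac12|t_n-t_{n'}|$ for all $n'\in V$, and $\norm{\mb u-\mb u_n}_2\le\norm{\mb u-\mb f(t)}_2+S^{O(1)}|t-t_n|$. Together with \eqref{eq:sep} this shows
\[
P(t,\mb u)\ge S^{-O(1)}\left(|t-t_n|^2+\norm{\mb u-\mb u_n}_2^2\right)\ge S^{-O(1)}q^{-2}.
\]

Let $\mb z\ge0$ and $\delta:=\norm{\cA(\mb z-\mb x)}_2$. The sum of $(z_n-x_n)\mb b_n$ over the slot has norm at most $\delta$. Pairing it with the coefficients of $P$ bounds the sum of $z_n$ over the inactive users of the slot by $S^{O(1)}q^2\delta$. Pairing it with the coefficients of $\ell_n$ then gives the same type of bound for $|z_n-x_n|$ with $n\in V$. Hence
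\begin{align}\label{eq:robust}
\norm{\mb z-\mb x}_\infty\le S^{O(1)}R^{2/D}\norm{\cA(\mb z-\mb x)}_2\qquad\text{for all }\mb z\ge0 .
\end{align}

\emph{Conclusion.} One has $\mb X\succeq\mb I$ and $\trace(\mb X)=O(S)$. Given $\mb x$, the mean of $\norm{\mb W-\mb X}_2^2$ is $\trace(\mb X)^2/K$. So $\norm{\mb W-\mb X}_2=O(S^{3/2}K^{-1/2})$ with probability at least $1-\frac1{2S}$. Every minimizer of \eqref{eq:nnls} obeys $\norm{\cA(\mb z-\mb x)}_2\le2\norm{\mb W-\mb X}_2$. By Lemma \ref{lem:stat}, every stationary point of \eqref{eq:ml} obeys $\norm{\cA(\mb z-\mb x)}_2\le O(S)\norm{\mb W-\mb X}_2$ as soon as $\norm{\mb W-\mb X}_2\le\frac15$. For $K\ge S^CR^{4/D}$ the claim follows from \eqref{eq:robust}.
\end{proof}

\section{Number of Receive Antennas}
Let $S\to\infty$ and $\ln N/\ln S\to\infty$, so that powers of $S$ are negligible, and write $K=N^{\theta+o(1)}$. The results above give the following values for the least exponent $\theta$.
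\begin{center}
\begin{tabular}{c|c|c}
$\rho=\lim M^2/S$ & best codebook, best detector & best codebook, estimator \eqref{eq:nnls} or \eqref{eq:ml}\\\hline
$\rho\le1$ & $\infty$ & fails for every $K$\\
$1<\rho<2$ & $2\ln\frac{\rho}{\rho-1}$ & fails for every $K$\\
$\rho>2$ & $2\ln\frac{\rho}{\rho-1}$ & between $\frac{2}{\rho-1}$ and $\frac{4}{\lceil\rho\rceil-2}$
\end{tabular}
\end{center}
As $\rho$ decreases to $2$, which is the pilot length considered in \cite{source}, the optimal exponent tends to $2\ln2\approx1.39$. The two bounds for the relaxed estimators tend to $2$ and $4$.

Three questions are not settled here. First, the exponent of the relaxed estimators is only enclosed in an interval. Second, the lower bounds apply to uniform guarantees as well, but the constructions are only shown to work for most supports. They are not claimed to have the signed kernel condition of order $S$. Third, exact detection at the optimal exponent takes $N^{O(\ln S)}$ operations in the construction above, and polynomial time is obtained only when a small fraction of errors is tolerated. The constants are large and have not been optimized.

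\end{document}
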